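# Cheeger's Guarantee without the Constant, and the Approximability of Adjacent Attributed Community Search

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A user of an attributed network often wants a community that she does not belong to. For example, a database researcher may look for a nearby group of machine learning experts. Niu [12] formalizes such queries as *adjacent attributed community search*. Among the sets $H$ of nodes that match the query attributes, the task is to maximize

$$\mathcal S(H)=|\ln\phi(H)|\cdot\min_{x\in H}\pi_q(x),$$

where $\phi$ is conductance and $\pi_q$ is personalized PageRank from the query node. The logarithm makes this score unusual, because a conductance that is off by an unbounded factor may still earn a fixed share of the score. We therefore ask: ***what fraction of the optimal score can be guaranteed in polynomial time?***

One might expect Cheeger's inequality to answer this question. If the best conductance is $\phi\le 1/2$, spectral partitioning finds conductance at most $2\sqrt{\phi(1-\phi)}$ [5], and a square root only halves a logarithm. However, the leading constant, which is usually ignored, now matters. For $\phi=0.2$ the bound is $0.8$, which secures about 14% of the score. For $\phi=1/2$ it secures nothing. To keep half of the score, we need conductance $\sqrt\phi$ with no constant in front.

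This raises two challenges. First, the rounding methods with the best constants work on balanced cuts, whereas the optimal community may be tiny. How can we restore balance without losing a constant factor? Second, how can a single bound hold from $\phi$ near $0$ to $\phi$ near $1$, where any fixed additive error destroys the score?

We make the following contributions:

- We give a randomized polynomial-time algorithm that finds a cut of conductance at most $\sqrt\phi$ in every connected multigraph of conductance $\phi$ (multiplicities are given in unary).
- For every fixed $\delta>0$ and all sufficiently small $\phi$, we improve the bound to $(2/\pi+\delta)\sqrt\phi$. This lowers the spectral constant $2$ by a factor approaching $\pi$.
- We obtain a randomized $1/2$-approximation for adjacent attributed community search on all connected graphs.
- We show that $1/2$ is optimal, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

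Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 state the upper and lower bounds, Section 6 concludes, and Section 7 contains the proofs.

## 2 RELATED WORK

**Community Search.** Models based on cores [6] and trusses [9] require the answer to contain the query node. Niu [12] removes this requirement and compares his method experimentally with these models and with a PageRank sweep [1]. His manuscript announces NP-hardness and gives no approximation ratio. If the matched nodes hold at most half of the total volume, the flow method of Lang and Rao [11] finds their subset of least conductance exactly. The difficulty thus comes from common attributes.

**Graph Partitioning.** Arora, Rao and Vazirani [2] find conductance $O(\phi\sqrt{\log n})$. This is stronger than our bound when $\phi\ll1/\log n$, but is vacuous for constant $\phi$. Other guarantees depend on higher eigenvalues [8, 10]. To our knowledge, the best leading constant previously established for a bound in terms of $\phi$ alone is the spectral constant $2$.

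**Semidefinite Rounding.** The closest technique is that of Raghavendra and Tan [18]. Given a balanced separator that cuts an $\varepsilon$ fraction of the edges, they find one that cuts $O(\sqrt\varepsilon)+\delta$. We use their Gaussian rounding and the conditioning method of [4, 18]. The constant $2/\pi$ comes from hyperplane rounding [7]. Independent copies of a relaxed solution have been used for unique games [3]. Our main additions are an essentially lossless reduction to balanced solutions (Lemma 7.2) and an analytic edge inequality with the sharp leading constant (Lemma 7.3).

**Hardness of Expansion.** Raghavendra, Steurer and Tulsiani [17] derive an $\varepsilon$ versus $\Omega(\sqrt\varepsilon)$ gap for balanced cuts from the Small-Set Expansion Hypothesis [16]. Our lower bounds are reductions from their theorem, using the standard repeated removal of sparse cuts. A recent preprint [13] announces NP-hardness of approximating uniform sparsest cut within every constant. Such a gap in $\phi$ does not by itself give a constant-factor gap in $\ln\phi$.

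## 3 PROBLEM DEFINITION

A *multigraph* on $V$, with $|V|\ge2$, is a symmetric nonnegative integer matrix $(a_{uv})$ with positive degrees $\deg(u)=\sum_va_{uv}$. Loops are allowed. Running times are measured in $M=\sum_u\deg(u)$. We write $w_{uv}=a_{uv}/M$ and $\mu_u=\deg(u)/M$. All sums over $u,v$ run over ordered pairs. For $S\subseteq V$, let

$$\mu(S)=\sum_{u\in S}\mu_u,\qquad e(S)=\sum_{u,v\in S}w_{uv},\qquad \mathrm{cut}(S)=\mu(S)-e(S).$$

**Definition 3.1.** The *conductance* of a nonempty proper subset $S$ is $\phi(S)=\mathrm{cut}(S)/\min(\mu(S),1-\mu(S))$. Its minimum over all such $S$ is $\phi_G$.

**Definition 3.2** ([12]). Let $G$ be a connected simple graph with random walk matrix $W$, a query node $q$, and a nonempty set $V_\Omega$ of matched nodes. Given $c\in(0,1)$, let $\pi_q$ solve $\pi_q=c\chi_q+(1-c)\pi_qW$, where $\chi_q$ is the indicator of $q$. *Adjacent attributed community search* (AACS) asks for a nonempty set $H\subseteq V_\Omega$, $H\ne V$, that maximizes $\mathcal S(H)$.

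**Proposition 3.1.** *Suppose that a cut of conductance at most $\sqrt{\phi_G}$ can be found in every connected multigraph $G$. Then at most $|V|$ calls to this procedure give a connected AACS solution with at least half of the optimal score.*

*Proof.* For each value $\tau$ of $\pi_q$ on $V_\Omega$, let $U=\{v\in V_\Omega:\pi_q(v)\ge\tau\}$. If $U\ne V$, contract $V\setminus U$ to one node, keeping loops so that volumes are preserved. Every cut of the resulting multigraph has a side inside $U$, with the same conductance as in $G$. Run the procedure and let $H$ be such a side.

Let $H^*$ be optimal and consider $\tau=\min_{H^*}\pi_q$. Then $\phi(H)\le\sqrt{\phi(H^*)}$ and $\min_H\pi_q\ge\tau$, so $\mathcal S(H)\ge\mathcal S(H^*)/2$.

Some component of $H$ has conductance at most $\phi(H)$. If all components have volume at most $1/2$, this follows by averaging. Otherwise, the component of volume above $1/2$ has no larger boundary than $H$ and no smaller complement. We return the best component found. □

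## 4 U-ROUND MODEL

Our algorithm, U-Round, takes unions of relaxed solutions before rounding them.

**Definition 4.1.** A *relaxed cut* $x=(b,X)$ consists of a vector $b\in[0,1]^V$ and a symmetric matrix $X$ such that

$$X_{uu}=b_u,\qquad \max(0,b_u+b_v-1)\le X_{uv}\le\min(b_u,b_v),\qquad \Sigma:=X-bb^{\mathsf T}\succeq0.$$

Thus each pair of nodes has a joint membership distribution, under which the two are separated with probability $d_{uv}=b_u+b_v-2X_{uv}$. We set

$$\mu(x)=\sum_u\mu_ub_u,\qquad \mathrm{cut}(x)=\frac12\sum_{u,v}w_{uv}d_{uv},\qquad \mathrm{cor}(x)=\sum_{u,v}\mu_u\mu_v|\Sigma_{uv}|.$$

Fix an optimal set $S^*$ of volume $\nu\le1/2$. There are at most $M^2$ possibilities for $(\phi_G,\nu)$. U-Round tries all of them and keeps the best cut, so we may treat both numbers as known. When $\phi_G\le3/10$, it takes three steps:

1. Compute a relaxed cut of volume $\nu$ with small correlation.
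2. Trim it, and take the union of enough independent copies to make its volume lie between $1-1/\sqrt2$ and $1/2$.
3. Round the union with Gaussian thresholds.

When $\phi_G>3/10$, it uses a linear program and subsampling instead. As is customary, we treat semidefinite programs as solved exactly and Gaussians as sampled exactly.

**Theorem 4.1.** *Let $G$ be a connected multigraph. In randomized time polynomial in $M$, with high probability:*

*(a) one can find a set $S$ with $\phi(S)\le\sqrt{\phi_G}$;*

*(b) for every fixed $\delta>0$, one can find a set $S$ with $\phi(S)\le(2/\pi+\delta)\sqrt{\phi_G}$, provided that $\phi_G$ is below a positive constant depending only on $\delta$.*

Part (a) and Proposition 3.1 give the following.

**Corollary 4.2.** *AACS on connected graphs has a randomized polynomial-time $1/2$-approximation.*

## 5 HARDNESS

The Small-Set Expansion Hypothesis (SSEH) [16] states that for every $\eta>0$ there is a $\beta>0$ for which it is NP-hard to distinguish two cases: some set of volume $\beta$ has $\mathrm{cut}(S)\le\eta\beta$, or every set of volume $\beta$ has $\mathrm{cut}(S)\ge(1-\eta)\beta$.

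**Theorem 5.1.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed $c\in(0,1)$ and $\alpha>1/2$, AACS has no randomized polynomial-time $\alpha$-approximation. This holds even if all nodes except $q$ are matched.*

The theorem of [17] also places the constant in Theorem 4.1(b) within a factor of two of the best possible.

**Proposition 5.2.** *Under the same assumptions, $2/\pi+\delta$ in Theorem 4.1(b) cannot be replaced by a constant below $1/\pi$.*

## 6 CONCLUSION

Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold of AACS is exactly $1/2$, and it is attained. The polynomial bounding our running time has very large degree, so U-Round is not a practical method. It remains open to find a fast algorithm with the same guarantee, and to locate the best leading constant within $[1/\pi,2/\pi]$.

## 7 PROOFS

We write $\phi=\phi_G$, and $\Phi$ for the standard normal distribution function. Every relaxed cut satisfies $|b_u-b_v|\le d_{uv}$. Its level sets $B_t=\{u:b_u>t\}$ therefore satisfy

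$$\int_0^1\mathrm{cut}(B_t)\,dt=\frac12\sum_{u,v}w_{uv}|b_u-b_v|\le\mathrm{cut}(x).\tag{1}$$

Theorem 4.1 rests on four lemmas. Lemmas 7.1–7.3 analyze the three steps of U-Round, and Lemma 7.4 treats large conductance. The first lemma adapts the conditioning argument of [4, 18].

**Lemma 7.1.** *For fixed $\eta\in(0,1)$, one can compute in polynomial time a relaxed cut with $\mu(x)=\nu$, $\mathrm{cut}(x)\le(1+\eta)\phi\nu$ and $\mathrm{cor}(x)\le\eta\nu$.*

*Proof.* Let $r=\lceil16/\eta^6\rceil$. Minimize the cut over the $(r+2)$-round Lasserre relaxation with Boolean variables $x_u$ and the constraint $\sum_u\mu_ux_u=\nu$ (see [18, Section 3]). The value is at most $\phi\nu$. The solution gives consistent distributions on all sets of at most $r+2$ variables. Conditioning on the values of at most $r$ variables gives a relaxed cut with $\mu(x)=\nu$ and $\sum_v\mu_vX_{uv}=\nu b_u$.

Since $X_{uv}\ge0$, this relaxed cut has $\mathrm{cor}(x)\le2\nu^2$. If $\nu\le\eta/2$, no conditioning is needed.

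Otherwise, draw $u,v,u_1,u_2,\dots$ independently from $\mu$. The chain rule for mutual information gives

$$\sum_{t=0}^{r-1}\mathbb E\,I(x_u;x_v\mid x_{u_1},\dots,x_{u_t})\le\ln2.$$

Choose a $t$ whose term is at most $1/r$, and condition on sampled values of $x_{u_1},\dots,x_{u_t}$. By Pinsker's inequality, the expected correlation is at most $r^{-1/2}\le\eta^3/4$. The expected cut is unchanged.

By Markov's inequality, $\mathrm{cor}(x)>\eta^2/2$ has probability at most $\eta/2$, and $\mathrm{cut}(x)>(1+\eta)\phi\nu$ has probability at most $1/(1+\eta)$. These sum to less than $1$. Since $\eta^2/2<\eta\nu$, a suitable conditioning exists, and we find it by enumeration. □

**Lemma 7.2.** *Fix $\varepsilon\in(0,1)$ and let $\lambda=(1+\varepsilon)\phi$. In polynomial time one can find either a set of conductance at most $\lambda$, or a relaxed cut $y$ with*

$$1-1/\sqrt2\le\mu(y)\le1/2,\qquad \mathrm{cut}(y)\le\lambda\mu(y),\qquad \mathrm{cor}(y)\le\varepsilon.$$

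*Proof.* Take $x$ from Lemma 7.1 with $\eta=\varepsilon^2/8$. We first trim it. For $T\subseteq V$, define

$$g(T)=(1-\lambda)\sum_{u\in T}\mu_ub_u-\sum_{u,v\in T}w_{uv}X_{uv}.$$

Then $g(V)=\mathrm{cut}(x)-\lambda\mu(x)\le-\varepsilon\phi\nu/2$. The function $g$ is submodular, so a minimizer $T$ can be computed in polynomial time. Set to zero all entries of $b$ and $X$ that involve a node outside $T$. The result is a relaxed cut, which we again call $x$. With $g$ redefined accordingly,

$$\mu(x)\le\nu,\qquad\mathrm{cor}(x)\le\eta\nu,\qquad \min_Tg(T)=g(V)\le-\varepsilon\phi\nu/2.\tag{2}$$

Let $\tau=\varepsilon\nu/4$, and suppose first that $\mu(B_\tau)\le1/2$. By (1),

$$\int_\tau^1\big(\mathrm{cut}(B_t)-\lambda\mu(B_t)\big)dt\le g(V)+\lambda\tau<0.$$

Some level set then has conductance below $\lambda$, and we return it.

Now suppose that $\mu(B_\tau)>1/2$. Define $x^{(k)}=(b^{(k)},X^{(k)})$ by taking, on each pair of nodes, the union of $k$ independent samples from its distribution. Write $\bar b_u=1-b_u$. Then

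$$b^{(k)}_u=1-\bar b_u^{\,k},\qquad \Sigma^{(k)}_{uv}=(\bar b_u\bar b_v+\Sigma_{uv})^k-(\bar b_u\bar b_v)^k.$$

The binomial expansion and the Schur product theorem give $\Sigma^{(k)}\succeq0$, so $x^{(k)}$ is a relaxed cut. Both quantities raised to the power $k$ lie in $[0,1]$, so $\mathrm{cor}(x^{(k)})\le k\,\mathrm{cor}(x)$.

Let $F_k=\mathrm{cut}(x^{(k)})-\lambda\mu(x^{(k)})$. Adding one more copy gives

$$b_u^{(k+1)}=b_u^{(k)}+b_u-b_ub_u^{(k)},\qquad X_{uv}^{(k+1)}\ge X_{uv}^{(k)}+X_{uv}-X_{uv}X_{uv}^{(k)}.$$

Since $X_{uv}^{(k)}\le\min(b_u^{(k)},b_v^{(k)})$, we obtain

$$\begin{aligned}F_{k+1}&\le F_k+F_1-\Big[(1-\lambda)\sum_u\mu_ub_ub_u^{(k)}-\sum_{u,v}w_{uv}X_{uv}\min(b_u^{(k)},b_v^{(k)})\Big]\\&=F_k+g(V)-\int_0^1g(\{u:b_u^{(k)}>t\})\,dt\;\le\;F_k,\end{aligned}$$

where the last step uses (2). Thus $F_k\le F_1<0$ for every $k$.

For $k=\lceil1/\tau\rceil$ we have $\mu(x^{(k)})\ge(1-1/e)/2>1-1/\sqrt2$. Let $k$ be the least positive integer with $\mu(x^{(k)})\ge1-1/\sqrt2$, and put $y=x^{(k)}$. Then $\mathrm{cor}(y)\le(2/\tau)\eta\nu=\varepsilon$. If $k=1$, then $\mu(y)\le\nu\le1/2$. If $k\ge2$, Jensen's inequality gives

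$$1-\mu(y)\ge\big(1-\mu(x^{(k-1)})\big)^{k/(k-1)}\ge1/2.\qquad\square$$

We next analyze the rounding of [18]. Given a relaxed cut, let $\sigma_u=\sqrt{b_u(1-b_u)}$ and $t_u=\Phi^{-1}(b_u)$, and draw $\xi\sim N(0,\Sigma)$. Put $u$ in $S$ when $\xi_u\le\sigma_ut_u$. A node with $b_u\in\{0,1\}$ is placed according to $b_u$. In all cases $\Pr[u\in S]=b_u$.

We use two standard facts about standard Gaussians $Z,Z'$ with correlation $\rho=\cos\theta$. Expansion in Hermite polynomials gives

$$|\mathrm{Cov}(f(Z),h(Z'))|\le|\rho|\sqrt{\mathrm{Var}f(Z)\,\mathrm{Var}\,h(Z')}.\tag{3}$$

Plackett's identity [14] gives

$$\Pr[Z\le t<Z']=\frac1{2\pi}\int_0^\theta e^{-t^2/(1+\cos\zeta)}\,d\zeta\le\frac{\theta}{2\pi}e^{-t^2/2}.\tag{4}$$

**Lemma 7.3.** *For every relaxed cut $x$, the rounded set satisfies $\mathrm{Var}\,\mu(S)\le\mathrm{cor}(x)$. Moreover, with $C=4/\pi^2$,*

$$\Pr[S\text{ separates }u,v]^2\le d_{uv}^2+C\,d_{uv}.$$

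*Proof.* By (3), the covariance of the two membership indicators is at most $|\Sigma_{uv}|$ in absolute value. This proves the variance bound.

Let $p$ be the separation probability, and write $d=d_{uv}$ and $\Delta=|b_u-b_v|\le d$. If $\Sigma_{uv}\le0$, the rounded covariance is at least $\Sigma_{uv}$, so $p\le d$. Otherwise let $\rho=\Sigma_{uv}/(\sigma_u\sigma_v)=\cos\theta$. If $\rho=1$, then $p=\Delta\le d$. We may therefore assume that $0<\theta<\pi/2$.

Let $P(t,t')=\Pr[Z\le t,\ Z'>t']$. Marginals of log-concave functions are log-concave [15], so $P$ is log-concave. The numbers $P(t_u,t_v)$ and $P(t_v,t_u)$ have sum $p$ and absolute difference $\Delta$. With $t=(t_u+t_v)/2$, it follows from (4) that

$$p^2=\Delta^2+4P(t_u,t_v)P(t_v,t_u)\le\Delta^2+4P(t,t)^2\le\Delta^2+(\theta/\pi)^2e^{-t^2}.\tag{5}$$

Define

$$Q=1-(b_u+b_v-1)^2=\Delta^2+2\sigma_u^2+2\sigma_v^2.$$

The number $|b_u+b_v-1|=|\Phi(t_u)-\Phi(-t_v)|$ is the Gaussian measure of an interval of length $2|t|$. Its square is thus the Gaussian measure of a planar square of area $4t^2$. As in Pólya's classical bound, this is at most the measure $1-e^{-2t^2/\pi}$ of the centered disc of the same area. Hence

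$$e^{-t^2}\le Q^{\pi/2}\le Q^{3/2}.$$

Let $s=(1-\rho)/2=\sin^2(\theta/2)\le1/2$. Since $\rho\ge0$,

$$d=\Delta^2+\sigma_u^2+\sigma_v^2-2\rho\sigma_u\sigma_v\ge\Delta^2+s(Q-\Delta^2)\ge sQ+\Delta^2/2.\tag{6}$$

The function $(\arcsin\sqrt s)^2/s$ has a power series with nonnegative coefficients, so it is convex. It equals $1$ at $s=0$ and $\pi^2/8<5/4$ at $s=1/2$. Therefore $(\theta/\pi)^2\le Cs(1+s/2)$. In addition,

$$1+sQ/2-\sqrt Q\,(1+s/2)=(1-\sqrt Q)(1-s\sqrt Q/2)\ge0.$$

Substituting these bounds into (5), and then using (6), we get

$$p^2\le\Delta^2+CsQ+\frac C2(sQ)^2\le Cd+\Big(1-\frac C2\Big)\Delta^2+\frac C2d^2\le Cd+d^2.\qquad\square$$

**Lemma 7.4.** *If $\phi\ge3/10$, a set of conductance at most $\sqrt\phi$ can be found in polynomial time with probability at least $0.002$.*

*Proof.* If $\phi=1$, every cut works, so assume $\phi<1$. A nonempty set of volume at most $1/2$ has *density* $e(S)/\mu(S)=1-\phi(S)$. Let

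$$\kappa=\frac{1-\phi^2}2=(1-\sqrt\phi)\,\frac{(1+\sqrt\phi)(1+\phi)}2\ge1.006\,(1-\sqrt\phi).$$

It suffices to find such a set with density at least $0.995\kappa$.

Put $\varepsilon=10^{-4}$, $j=2+\varepsilon^{-2}$ and $K=j/\varepsilon$. If $|S^*|\le K$, enumeration finds $S^*$. Otherwise, as in approximation schemes for knapsack, guess a set $J$ of $K$ heaviest nodes of $S^*$. Let $\omega=\min_{u\in J}\mu_u\le1/(2K)$ and $R=J\cup\{u:\mu_u\le\omega\}$. By linear programming, solve

$$\max\ \sum_{u,v}w_{uv}\min(z_u,z_v)-(1-\phi)\sum_u\mu_uz_u\quad\text{subject to}\quad\mathbf 1_J\le z\le\mathbf 1_R,\ \ \sum_u\mu_uz_u\le\tfrac12.$$

The value is nonnegative, because $\mathbf 1_{S^*}$ is feasible. Both the objective and the volume are averages over the level sets of $z$. Reoptimize the weights of these level sets and take a basic optimal solution. There are only two constraints, on total weight and on volume. If one set is used, it has density at least $1-\phi$, and we are done.

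Otherwise two sets $J\subseteq A\subsetneq B\subseteq R$ are used, with weights $1-p$ and $p$, and the volume constraint is tight. Let $L=B\setminus A$ and $\ell=\mu(L)$. Then

$$\mu(A)+p\ell=\tfrac12,\qquad\Lambda:=(1-p)e(A)+p\,e(B)\ge(1-\phi)/2.$$

If $\ell\le1/2$ and $e(L)\ge\kappa\ell$, return $L$. In all other cases, we construct a vector $z=\mathbf 1_{A'}+p'\mathbf 1_L$ of volume $1/2$ with

$$e(z):=\sum_{u,v}w_{uv}z_uz_v\ge\kappa/2.\tag{7}$$

If $\ell>1/2$ and $e(L)\ge2\kappa\ell^2$, take $A'=\emptyset$ and $p'=1/(2\ell)$.

In the remaining cases, we claim that $e(L)\le(1-\phi)\ell$. For $\ell\le1/2$ this follows from $\kappa\le1-\phi$. For $\ell>1/2$, note that every set $T$ has $e(T)\ge2\mu(T)-1$. Hence $2\ell-1\le e(L)<(1-\phi^2)\ell^2$. This forces $\phi\ell<1-\ell$, that is, $(1+\phi)\ell<1$, and the claim follows.

We also have $\Lambda\ge p\,e(B)\ge p(2\mu(B)-1)=2p(1-p)\ell$. Taking $A'=A$ and $p'=p$ now gives

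$$e(z)=\Lambda-p(1-p)e(L)\ge\Lambda-\frac{1-\phi}2\Lambda\ge\frac{1-\phi^2}4,$$

which is (7).

It remains to round $z$. Form $Y\subseteq L$ by including each node independently with probability $(1-2\varepsilon)p'$. Call $Y$ *good* if $\mu(Y)\le(1-\varepsilon)p'\ell+j\omega$. Every node of $L$ has volume at most $\omega$. Even after conditioning on the membership of any two nodes, Chebyshev's inequality bounds the probability that $Y$ is not good by

$$\frac{\omega p'\ell}{(\varepsilon p'\ell+(j-2)\omega)^2}\le\frac1{4\varepsilon(j-2)}<\varepsilon.$$

If $Y$ is not good, let $S=\emptyset$. If $Y$ is good and $A'=A$, let $S$ be $A\cup Y$ with a uniformly random $j$-element subset of $J$ removed. If $Y$ is good and $A'=\emptyset$, let $S=Y$, and note that $j\omega\le\varepsilon/2=\varepsilon p'\ell$. In each case $\mu(S)\le1/2$.

Any pair $u,v$ lies in $S$ with probability at least $(1-2\varepsilon)^3(1-\varepsilon)z_uz_v$. Hence $\mathbb E\,e(S)\ge(1-7\varepsilon)\kappa/2$. By the definition of $\phi$, we always have $e(S)\le(1-\phi)/2\le\kappa$. Thus $e(S)\ge0.995\kappa/2$ with probability at least $(0.005-7\varepsilon)/2>0.002$, and then $S$ has density at least $0.995\kappa$. □

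We can now prove Theorem 4.1. Constant success probability suffices, since we can repeat and keep the best cut.

*Proof of Theorem 4.1(a).* By Lemma 7.4, we may assume $\phi\le3/10$. Apply Lemma 7.2 with $\varepsilon=10^{-10}$. If it returns a set, we are done. Otherwise round $y$, and write $\beta=\mu(y)$.

The function $\sqrt{d(d+C)}$ is increasing and concave, and $\sum w_{uv}d_{uv}\le2\lambda\beta$. Also $C/(2\beta)\le C/(2-\sqrt2)<0.692$. Lemma 7.3 therefore gives

$$\mathbb E\,\mathrm{cut}(S)\le\beta\sqrt{\lambda^2+\frac{C\lambda}{2\beta}}\le(1+\varepsilon)\beta\sqrt{0.992\,\phi}\le0.997\,\beta\sqrt\phi.$$

By Markov's inequality, $\mathrm{cut}(S)\le0.998\,\beta\sqrt\phi$ with probability at least $1/998$. By Chebyshev's inequality, $|\mu(S)-\beta|>0.002\beta$ has probability below $3\cdot10^{-4}$. Since $\beta\le1/2$, with probability at least $7\cdot10^{-4}$ the cut bound holds and both sides have volume at least $0.998\beta$. Then $\phi(S)\le\sqrt\phi$. □

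*Proof of Theorem 4.1(b).* Fix a small $\gamma>0$, assume $\phi\le\gamma^4$, and apply Lemma 7.2 with $\varepsilon=\gamma^4$. We may again assume that it returns a relaxed cut $y=(b,X)$, of volume $\beta$. Note that $\mathrm{cut}(y)\le\lambda\beta\le\phi$.

Let $m$ be a median of $b$ under $\mu$, and let

$$D=\sum_u\mu_u|b_u-m|=\int_0^1\min(\mu(B_t),1-\mu(B_t))\,dt.$$

If $D\ge2\sqrt\phi$, then by (1) some level set has conductance at most $\sqrt\phi/2$, which is enough.

Otherwise $\sum_u\mu_u|b_u-\beta|\le2D\le4\gamma^2$. Apply the argument of (1) to the function $|b_u-\beta|$. For some $t\in[\gamma,2\gamma]$, the set $L=\{u:|b_u-\beta|\le t\}$ satisfies

$$\mathrm{cut}(L)\le\phi/\gamma\le\gamma\sqrt\phi,\qquad\mu(L)\ge1-4\gamma.$$

On $L$ we have $\sigma_u^2\ge\beta(1-\beta)-2\gamma\ge(1-14\gamma)\beta/2$.

Draw $\xi\sim N(0,\Sigma)$ and let $S=\{u\in L:\xi_u>0\}$. For $u,v\in L$, let $\rho_{uv}=\Sigma_{uv}/(\sigma_u\sigma_v)$ and $s_{uv}=(1-\rho_{uv})/2$. Since $d_{uv}\ge4\sigma_u\sigma_vs_{uv}$,

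$$\sum_{u,v\in L}w_{uv}s_{uv}\le\lambda':=\lambda/(1-14\gamma).$$

Such a pair is separated with probability $\frac2\pi\arcsin\sqrt{s_{uv}}\le\frac2\pi\sqrt{s_{uv}}+s_{uv}$. By Cauchy–Schwarz,

$$\mathbb E\,\mathrm{cut}(S)\le\mathrm{cut}(L)+\frac{\sqrt{\lambda'}}\pi+\frac{\lambda'}2\le\Big(\frac1\pi+O(\gamma)\Big)\sqrt\phi.$$

The volume $\mu(S)$ has mean $\mu(L)/2$ and, by (3), variance $O(\gamma^4)$. It is therefore within $3\gamma$ of $1/2$, except with probability $O(\gamma^2)$. With probability at least $\gamma/2$, the cut is at most $1+\gamma$ times its mean. For small $\gamma$, both events hold with probability at least $\gamma/4$, and then $\phi(S)\le(2/\pi+O(\gamma))\sqrt\phi$. □

We turn to the lower bounds. By [17, Theorem 3.5], applied with two parts and error parameter $\varepsilon$, SSEH makes it NP-hard to distinguish the following cases for a weighted graph, for every small fixed $\varepsilon>0$:

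- **Yes:** some set of volume $1/2$ has conductance at most $\varepsilon+o(\varepsilon)$.
- **No:** every set $S$ of volume $\Phi(t)$ has $\mathrm{cut}(S)\ge\Pr[Z\le t<Z']-\varepsilon$, where $Z,Z'$ have correlation $1-\varepsilon/2$.

By (4), the No case implies

$$\mathrm{cut}(S)\ge(1-o(1))\frac{\sqrt\varepsilon}{2\pi}e^{-t^2/2}\qquad(\varepsilon\to0),\tag{8}$$

uniformly for volumes bounded away from $0$ and $1$. Rounding the normalized weights up to multiples of $\varepsilon^2/|V|^2$ changes all cuts and volumes by $O(\varepsilon^2)$. We may thus take the input to be a multigraph with polynomially bounded $M$. By scaling, we may also take $M$ to be large in terms of $\varepsilon$.

For $U\subseteq V$, let $G_U$ be the multigraph induced on $U$, with loops added to preserve all degrees.

*Proof of Theorem 5.1.* Suppose that an $\alpha$-approximation exists, and amplify its success probability by repetition. Fix $1/2<\alpha'<\alpha$ and put $\psi=(4\varepsilon)^{\alpha'}$, with $\varepsilon$ small enough that $\psi\le1/18$.

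We claim that in the Yes case, whenever $\mu(U)>7/8$, we can find a nonempty $T\subseteq U$ with

$$\mu(T)\le\tfrac34\mu(U),\qquad\sum_{u\in T,\ v\in U\setminus T}w_{uv}\le27\psi\,\mu(T).\tag{9}$$

Given the claim, start from $U=V$ and delete such sets until $\mu(U)\le7/8$. Then $\mu(U)\ge7/32$ and $\mathrm{cut}(U)\le27\psi=o(\sqrt\varepsilon)$. By (8), no such set exists in the No case, so the two cases can be distinguished.

To prove the claim, let $(a_{uv})$ denote the matrix of $G_U$, and put $N=M^2$. From here on, $o(\cdot)$ refers to $M\to\infty$. Make $N\deg(u)$ copies of each $u\in U$, which gives $n'=M^3\mu(U)$ copies in total. Join distinct copies of $u$ and $v$ independently with probability $a_{uv}/(\deg(u)\deg(v))$. Add a query node $q$ adjacent to all copies, and let the copies be the matched nodes. This graph is simple and connected.

Consider a set of $h$ copies that contains a fraction $f_u$ of the copies of each $u$. Let $\partial$ be the number of edges between it and the other copies. By Hoeffding's inequality, for $1\le h\le n'/2$, the number $\partial$ deviates from its mean by more than $h\sqrt{n'\ln n'}$ with probability at most $2(n')^{-2h}$. A union bound shows that, with probability $1-O(M^{-3})$, all sets of copies satisfy

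$$\Big|\partial-N^2\sum_{u,v}a_{uv}f_u(1-f_v)\Big|\le o(N)\min(h,n'-h).\tag{10}$$

This failure probability is negligible over the at most $M$ deletions. Applied to singletons, (10) shows that every copy has degree $(1+o(1))N$.

PageRank is nearly constant on the copies. Indeed, let $p_x=\pi_q(x)/\deg(x)$. Every copy $x$ satisfies

$$\deg(x)\,p_x=(1-c)\Big(p_q+\sum_{y\sim x,\ y\ne q}p_y\Big).$$

At a copy maximizing $p_x$, this gives $p_x\le(1-c)p_q/(c\deg(x)+1-c)$. The reverse inequality holds at a minimizing copy. Hence $\pi_q(x)=(1+o(1))(1-c)p_q/c$, uniformly over the copies.

In the Yes case, both sides of the promised cut keep volume at least $1/3$ inside $U$. By (10), the copies of one side have conductance at most $4\varepsilon$. The approximation algorithm therefore returns a set $H$ of copies with $\phi(H)\le\psi$.

Let $h=|H|$. If $h\le n'/2$, then $\partial\le2\psi Nh$. Otherwise $\partial+h\le\psi(2N(n'-h)+n')$, which gives $h<n'$ and $\partial\le2\psi N(n'-h)$. Let $f$ describe the smaller of $H$ and its complement among the copies, and put $F=\sum_u\mu_uf_u\in(0,\mu(U)/2]$. With $w$ denoting the weights $a_{uv}/M$ of $G_U$, (10) gives

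$$3\psi F\ge\sum_{u,v}w_{uv}f_u(1-f_v)=\sum_u\mu_uf_u(1-f_u)+\frac12\sum_{u,v}w_{uv}(f_u-f_v)^2.$$

Take $T=\{u:f_u\ge2/3\}$. Then $\mu(T)\le3F/2\le\frac34\mu(U)$. Nodes outside $T$ contribute at most $9\psi F$ to $F$, so $\mu(T)\ge F/2$. Every pair with $u\in T$ and $v\in U\setminus T$ has $f_u(1-f_v)\ge2/9$. The total weight of these pairs is thus at most $\frac{27}2\psi F\le27\psi\,\mu(T)$, which proves (9). □

*Proof of Proposition 5.2.* Suppose that a constant $\kappa<1/\pi$ is achievable, and fix a small $\gamma>0$. Start from $U=V$. While $\mu(U)>1-\gamma$, run the algorithm on $G_U$ and delete the smaller side. If $G_U$ is disconnected, delete a lightest component instead.

In the Yes case, $\phi_{G_U}\le(1+o(1))\varepsilon/(1-2\gamma)$ throughout, as $\varepsilon\to0$. The union $S$ of the deleted sets therefore satisfies

$$\gamma\le\mu(S)\le\tfrac12+\gamma,\qquad\frac{\mathrm{cut}(S)}{\mu(S)}\le(\kappa+o(1))\sqrt{\frac{\varepsilon}{1-2\gamma}}.$$

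The function $e^{-t^2/2}/\Phi(t)$ is decreasing and equals $2$ at $t=0$. In the No case, (8) thus gives $\mathrm{cut}(S)/\mu(S)\ge(1/\pi-O(\gamma)-o(1))\sqrt\varepsilon$ for every set in this volume range. Taking $\gamma$ and then $\varepsilon$ small enough distinguishes the two cases. □

## REFERENCES

[1] Reid Andersen, Fan Chung, and Kevin Lang. 2006. Local graph partitioning using PageRank vectors. In *FOCS*.

[2] Sanjeev Arora, Satish Rao, and Umesh Vazirani. 2009. Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56, 2.

[3] Mitali Bafna, Boaz Barak, Pravesh Kothari, Tselil Schramm, and David Steurer. 2021. Playing unique games on certified small-set expanders. In *STOC*. arXiv:2006.09969.

[4] Boaz Barak, Prasad Raghavendra, and David Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*.

[5] Fan Chung. 1997. *Spectral Graph Theory*. AMS, Chapter 2.

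[6] Yixiang Fang, Reynold Cheng, Yankai Chen, Siqiang Luo, and Jiafeng Hu. 2017. Effective and efficient attributed community search. *VLDB Journal* 26, 6.

[7] Michel Goemans and David Williamson. 1995. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 6.

[8] Venkatesan Guruswami and Ali Kemal Sinop. 2011. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746.

[9] Xin Huang and Laks V. S. Lakshmanan. 2017. Attribute-driven community search. *PVLDB* 10, 9.

[10] Tsz Chiu Kwok, Lap Chi Lau, Yin Tat Lee, Shayan Oveis Gharan, and Luca Trevisan. 2013. Improved Cheeger's inequality: Analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*. arXiv:1301.5584.

[11] Kevin Lang and Satish Rao. 2004. A flow-based method for improving the expansion or conductance of graph cuts. In *IPCO*.

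[12] Yudong Niu. Robust adjacent attributed community search. Manuscript, Singapore Management University.

[13] OpenAI. 2026. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math.

[14] R. L. Plackett. 1954. A reduction formula for normal multivariate integrals. *Biometrika* 41.

[15] András Prékopa. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

[16] Prasad Raghavendra and David Steurer. 2010. Graph expansion and the unique games conjecture. In *STOC*.

[17] Prasad Raghavendra, David Steurer, and Madhur Tulsiani. 2012. Reductions between expansion problems. In *CCC*. arXiv:1011.2586.

[18] Prasad Raghavendra and Ning Tan. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*. arXiv:1110.1064.
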